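# A short proof of the limit theorems for direct extremile estimators in heavy-tailed heteroscedastic regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Ma and Sun (2023) derived the limit laws of direct, residual-based estimators of intermediate and extreme conditional extremiles. Their proof rests on a central limit theorem of Daouia, Gijbels and Stupfler (2019) and inherits its smoothness and second-order conditions. We give a self-contained proof based on convexity, a bound for binomial moments and Lyapunov's theorem. At intermediate levels, the errors need only be independent with a common continuous distribution, an integrable negative part and a regularly varying right tail with tail index $0<\gamma<1/2$. The accuracy requirements on the regression fit are unchanged. At extreme levels we also keep the original second-order, level and tail index estimation conditions, but no density is needed.

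*JEL classification:* C13, C14, G22

*Keywords:* Conditional extremiles; Heavy tails; Heteroscedastic regression; L-statistics; Linearization

## 1. Introduction

Risk measures in insurance and finance often have to be evaluated far in the tail of a loss distribution. The extremiles of Daouia et al. (2019) are coherent risk measures designed for this purpose. If $\varepsilon$ is integrable with continuous distribution function $F$, its extremile of level $\tau\in[1/2,1)$ is

$$
\xi_\tau(\varepsilon)=\int_0^1F^{-1}(u)J_\tau(u)\,du,\qquad J_\tau(u)=r(\tau)u^{r(\tau)-1},\qquad r(\tau)=\frac{\log(1/2)}{\log\tau}. \tag{1}
$$

When $r(\tau)$ is an integer, this is the expected maximum of $r(\tau)$ independent copies of $\varepsilon$.

Covariates were brought into extremile estimation by Daouia et al. (2022). Chen et al. (2023) treated heteroscedastic regression with heavy-tailed errors, using the residual-based approach developed for quantiles by Ahmad et al. (2020) and for expectiles by Girard et al. (2021). Their main result for the direct estimator is their Theorem 3.4, and its core is their Theorem 3.1. They prove the latter by replacing the residuals with the true errors and then quoting Theorem 4 of Daouia et al. (2019). This route, the only one we know of, calls for a von Mises condition, a second-order condition and a twice differentiable $F$. The last condition serves to approximate the quantile process by Brownian bridges.

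We prove both theorems without any such approximation. Up to a small change of weights, the estimator is an integral of $F_n^r$, where $F_n$ is the empirical distribution function and $r=r(\tau)$. Since $u\mapsto u^r$ is convex, the error made in linearizing $F_n^r$ around $F$ is nonnegative. Its $L^1$ norm is therefore its mean, $\mathbb EF_n^r-F^r$, and a count of repeated draws from an urn bounds this mean. What remains is a sum of independent variables.

Several ingredients have precedents. Linearizing an L-statistic through the distribution function is classical (see Boos, 1979; Serfling, 1980, Chapter 8). Wei and Zitikis (2023) use a nonnegative remainder for integrated quantiles, and Beare and Kaji (2026) control such a remainder through its mean; both work at the root-$n$ rate. Our linear term is analogous to the Hájek projections that Wager (2014) and Oorschot et al. (2023) use for extreme U-statistics of growing order. Ahle (2022) describes the urn interpretation of binomial moments and proves a bound that gives $\mathbb EF_n^r\le(F+r/(2n))^r$. We need a different bound, one that is exact at $F=0$ and $F=1$, so that the error can be integrated over the line. The comparison of ordered residuals with ordered errors, and the final extrapolation and plug-in decompositions, follow Girard et al. (2021) and Chen et al. (2023). We reprove those short steps.

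The contribution is twofold. First, the central limit theorem is proved from first principles, and the expansion needed for extrapolation is proved as well. Second, the argument dispenses with all density conditions and, at intermediate levels, with the second-order and bias conditions. The indirect and bias-reduced estimators of Chen et al. (2023) are not considered.

Section 2 sets out the model, Section 3 states the results, and Section 4 concludes. Auxiliary lemmas are in Appendix A and the proofs of the theorems are in Appendix B.

## 2. Extremiles in the heteroscedastic regression model

Consider observations

$$
Y_i=m(\boldsymbol X_i)+\sigma(\boldsymbol X_i)\varepsilon_i,\qquad 1\le i\le n,
$$

where $\sigma>0$, the $\varepsilon_i$ are independent copies of $\varepsilon$, and $\varepsilon_i$ is independent of $\boldsymbol X_i$. By (1), the conditional extremile at a point $\boldsymbol x$ is

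$$
\xi_\tau(Y\mid\boldsymbol x)=m(\boldsymbol x)+\sigma(\boldsymbol x)\xi_\tau(\varepsilon).
$$

Estimators $\bar m$ and $\bar\sigma$ produce the residuals $\widehat\varepsilon_i=(Y_i-\bar m(\boldsymbol X_i))/\bar\sigma(\boldsymbol X_i)$, whose accuracy is measured by

$$
\delta_n=\max_{1\le i\le n}\frac{|\widehat\varepsilon_i-\varepsilon_i|}{1+|\varepsilon_i|}.
$$

We write $\varepsilon_{i,n}$ and $\widehat\varepsilon_{i,n}$ for the increasing order statistics and $F_n$ for the empirical distribution function of the errors. Also, $\overline F=1-F$, $\overline F_n=1-F_n$, $U(t)=F^{-1}(1-1/t)$ and $\varepsilon_-=\max(-\varepsilon,0)$.

For $s\ge1$ and a distribution function $G$ with finite mean, the mean of the distribution $G^s$ is

$$
T_s(G)=\int_0^1G^{-1}(u)\,su^{s-1}du=\int_{\mathbb R}\big(\mathbb 1\{x\ge0\}-G(x)^s\big)\,dx. \tag{2}
$$

In particular, $\xi_\tau(\varepsilon)=T_{r(\tau)}(F)$.

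## 3. Estimation of high extremiles

The first condition below is used throughout. The second is used only for extrapolation.

**Condition $\mathcal R(\gamma)$:** $F$ is continuous, $\mathbb E\varepsilon_-<\infty$, and $\overline F(ty)/\overline F(t)\to y^{-1/\gamma}$ as $t\to\infty$ for every $y>0$.

**Condition $\mathcal C_2(\gamma,\rho,A)$:** The function $A$ has constant sign and tends to $0$, and for every $y>0$,

$$
\lim_{t\to\infty}\frac1{A(t)}\left[\frac{U(ty)}{U(t)}-y^\gamma\right]=y^\gamma\,\frac{y^\rho-1}{\rho}.
$$

A sequence $\tau_n\to1$ is called intermediate if $k=k_n:=n(1-\tau_n)\to\infty$.

### 3.1. Direct estimation at intermediate levels

The direct estimator is

$$
\widehat\xi^M_{\tau_n}(\varepsilon)=\frac{\sum_{i=1}^nJ_{\tau_n}(i/n)\,\widehat\varepsilon_{i,n}}{\sum_{i=1}^nJ_{\tau_n}(i/n)}.
$$

**Theorem 3.1.** *Assume $\mathcal R(\gamma)$ with $0<\gamma<1/2$. If $\tau_n$ is intermediate and $\sqrt k\,\delta_n\xrightarrow{\mathbb P}0$, then*

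$$
\sqrt k\left(\frac{\widehat\xi^M_{\tau_n}(\varepsilon)}{\xi_{\tau_n}(\varepsilon)}-1\right)\xrightarrow{d}\mathcal N(0,V(\gamma)),
$$

*where*

$$
V(\gamma)=\frac{\gamma^2\log2}{\Gamma(1-\gamma)^2}\int_0^\infty\!\!\int_0^\infty(tu)^{-\gamma-1}e^{-t-u}(t\wedge u)\,dt\,du.
$$

**Remark 1.** For a standard Brownian motion $W$, we have $\mathbb EW(t)W(u)=t\wedge u$. The limit is therefore the law of

$$
\frac{\gamma\sqrt{\log2}}{\Gamma(1-\gamma)}\int_0^\infty t^{-\gamma-1}e^{-t}W(t)\,dt.
$$

The hypotheses of Theorem 3.1 of Chen et al. (2023) imply $\mathcal R(\gamma)$, so that theorem follows in both of its forms. Their conditions $\mathcal C_1$, $\mathcal C_2$, $\mathcal C_3$ and $\sqrt kA(n/k)=O(1)$ are not needed. No bias condition arises because we linearize around $F$ itself, not around a Pareto approximation of $F$.

### 3.2. Extrapolation to extreme levels

Let $\tau_n'\to1$ be a second level and put $d_n=(1-\tau_n)/(1-\tau_n')$. Given estimators $\bar\gamma$ of $\gamma$ and $\bar\xi_{\tau_n}(\varepsilon)$ of $\xi_{\tau_n}(\varepsilon)$, the method of Weissman (1978) leads to

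$$
\bar\xi^\star_{\tau_n'}(\varepsilon)=d_n^{\bar\gamma}\,\bar\xi_{\tau_n}(\varepsilon).
$$

We assume that

$$
n(1-\tau_n')\to c_0<\infty,\qquad \frac{\sqrt k}{\log d_n}\to\infty,\qquad \sqrt k\,\max\{|A(n/k)|,\,1-\tau_n\}=O(1), \tag{3}
$$

and that, for some random variable $\Psi$,

$$
\sqrt k(\bar\gamma-\gamma)\xrightarrow{d}\Psi. \tag{4}
$$

**Theorem 3.2.** *Assume $\mathcal R(\gamma)$ and $\mathcal C_2(\gamma,\rho,A)$ with $0<\gamma<1$ and $\rho<0$. Let $\tau_n$ be intermediate and let (3) and (4) hold. If $\bar\xi_{\tau_n}(\varepsilon)/\xi_{\tau_n}(\varepsilon)-1=O_{\mathbb P}(k^{-1/2})$, then*

$$
\frac{\sqrt k}{\log d_n}\left(\frac{\bar\xi^\star_{\tau_n'}(\varepsilon)}{\xi_{\tau_n'}(\varepsilon)}-1\right)\xrightarrow{d}\Psi.
$$

**Remark 2.** This is Theorem 3.3 of Chen et al. (2023), and (3) collects their conditions (11) and (12). Their (12) is printed with $A$ in place of $|A|$. We read it with the absolute value, as their proof does.

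### 3.3. Estimation of conditional extremiles

The conditional estimators are

$$
\widehat\xi^M_{\tau_n}(Y\mid\boldsymbol x)=\bar m(\boldsymbol x)+\bar\sigma(\boldsymbol x)\,\widehat\xi^M_{\tau_n}(\varepsilon),\qquad
\widehat\xi^{M,\star}_{\tau_n'}(Y\mid\boldsymbol x)=\bar m(\boldsymbol x)+\bar\sigma(\boldsymbol x)\,d_n^{\bar\gamma}\,\widehat\xi^M_{\tau_n}(\varepsilon).
$$

The regression fit is required to satisfy

$$
\eta_n:=\max_{1\le i\le n}\max\left\{\frac{|\bar m(\boldsymbol X_i)-m(\boldsymbol X_i)|}{\sigma(\boldsymbol X_i)},\ \left|\frac{\bar\sigma(\boldsymbol X_i)}{\sigma(\boldsymbol X_i)}-1\right|\right\}=o_{\mathbb P}(k^{-1/2}), \tag{5}
$$

$$
\bar m(\boldsymbol x)-m(\boldsymbol x)=O_{\mathbb P}(k^{-1/2}),\qquad \frac{\bar\sigma(\boldsymbol x)}{\sigma(\boldsymbol x)}-1=o_{\mathbb P}(k^{-1/2}). \tag{6}
$$

**Theorem 3.3.** *Assume $\mathcal R(\gamma)$ with $0<\gamma<1/2$. Let $\tau_n$ be intermediate and let (5) and (6) hold. Then*

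$$
\sqrt k\left(\frac{\widehat\xi^M_{\tau_n}(Y\mid\boldsymbol x)}{\xi_{\tau_n}(Y\mid\boldsymbol x)}-1\right)\xrightarrow{d}\mathcal N(0,V(\gamma)).
$$

*If in addition $\mathcal C_2(\gamma,\rho,A)$ holds with $\rho<0$, and (3) and (4) hold, then*

$$
\frac{\sqrt k}{\log d_n}\left(\frac{\widehat\xi^{M,\star}_{\tau_n'}(Y\mid\boldsymbol x)}{\xi_{\tau_n'}(Y\mid\boldsymbol x)}-1\right)\xrightarrow{d}\Psi.
$$

**Remark 3.** Conditions (5) and (6) are conditions (14) and (15) of Chen et al. (2023). Theorem 3.3 thus contains their Theorem 3.4, without its hypotheses $\mathcal C_1$ and $\mathcal C_3$.

## 4. Conclusion

For independent errors satisfying $\mathcal R(\gamma)$ with $0<\gamma<1/2$, the direct intermediate extremile estimator equals the true extremile plus a centred sum of independent variables, up to a relative error $O_{\mathbb P}(1/k+\delta_n)$ when $\delta_n\to0$ in probability. Convexity reduces the proof of this fact to one binomial moment. Asymptotic normality then follows from Lyapunov's theorem when $\sqrt k\,\delta_n\to0$ in probability. Second-order regular variation enters only in the deterministic part of the extrapolation step.

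## Appendix A. Auxiliary lemmas

We use two standard facts about regular variation.

* **Potter's bound** (Bingham et al., 1987, Theorem 1.5.6). If $g>0$ is regularly varying with index $\alpha$ and $\theta>0$, then $g(s)/g(t)\le2\max\{(s/t)^{\alpha+\theta},(s/t)^{\alpha-\theta}\}$ for all sufficiently large $s$ and $t$.
* Under $\mathcal C_2(\gamma,\rho,A)$, the function $|A|$ is regularly varying with index $\rho$ (de Haan and Ferreira, 2006, Section 2.3).

For $r\ge2$, a single envelope controls all the integrals in the proof of Theorem 3.1:

$$
\omega(x)=\begin{cases}F(x),&x<0,\\ \min\{1,r\overline F(x)\},&x\ge0.\end{cases}
$$

Lemma A.1 is the key estimate. It holds for every distribution function $F$.

**Lemma A.1.** *Let $r\ge2$ be real and suppose $h:=r/n\le1/2$. For every $x$,*

$$
\mathbb EF_n(x)^r-F(x)^r\le2h\,\omega(x)\qquad\text{and}\qquad r\overline F(x)F(x)^{r-1}\le2\omega(x).
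$$

**Proof.** Put $q=F(x)$ and $b=q+h(1-q)$. Draw indices uniformly with replacement from $\{1,\dots,n\}$, independently of the sample, and let $D_j$ be the number of distinct indices among the first $j$ draws. Given the sample, $F_n(x)^j$ is the probability that the first $j$ selected errors are all at most $x$. Hence $\mathbb EF_n(x)^j=\mathbb Eq^{D_j}$.

Given the first $j$ draws, the next one is a repeat with probability $D_j/n$, which is at most $h$ for $j\le r$. For such $j$,

$$
\mathbb Eq^{D_{j+1}}=\mathbb E\big[q^{D_j}\{q+(1-q)D_j/n\}\big]\le b\,\mathbb Eq^{D_j}.
$$

Since $D_1=1$, we get $\mathbb E(F_n(x)/b)^s\le q/b$ for the integers $1\le s\le\lfloor r\rfloor+1$. The left side is convex in $s$, so the bound also holds at $s=r$. That is,

$$
\mathbb EF_n(x)^r\le qb^{r-1}.
$$

Let $z=r(1-q)$. The mean value theorem and $q\le b$ give

$$
\mathbb EF_n(x)^r-q^r\le q(b^{r-1}-q^{r-1})\le h\,qzb^{r-2}\qquad\text{and}\qquad zq^{r-1}\le qzb^{r-2}.
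$$

Finally, $b\le e^{-(1-q)/2}$, so $zb^{r-2}\le\min\{z,ze^{1-z/2}\}\le2\min\{1,z\}$. Thus $qzb^{r-2}\le2\omega(x)$, which proves both claims. □

Lemma A.2 records the first-order scaling. Write $a=U(r)$ and $\Phi(y)=\exp(-y^{-1/\gamma})$ for $y>0$.

**Lemma A.2.** *Assume $\mathcal R(\gamma)$ with $0<\gamma<1$, and fix $\beta\in(1,1/\gamma)$. As $r\to\infty$, we have $a\to\infty$ and:*

1. *$r\overline F(ay)\to y^{-1/\gamma}$ and $F(ay)^{r-1}\to\Phi(y)$ for each $y>0$;*
2. *$\int_{-\infty}^0\omega(ay)\,dy\to0$, and for large $r$, $\omega(ay)\le2\min\{1,y^{-\beta}\}$ for all $y>0$;*
3. *$\int_{\mathbb R}\omega=O(a)$ and $T_r(F)/a\to\Gamma(1-\gamma)$.*

**Proof.** The right endpoint of $F$ is infinite, so $a\to\infty$. By continuity, $r\overline F(ay)=\overline F(ay)/\overline F(a)$. This gives (1) and, with Potter's bound, the inequality in (2). The integral in (2) equals $\mathbb E\varepsilon_-/a$.

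The first part of (3) follows from (2). For the second, note that $|\mathbb 1\{x\ge0\}-F(x)^r|\le\omega(x)$. By Eq. (2) and dominated convergence,

$$
T_r(F)/a\to\int_0^\infty(1-\Phi(y))\,dy=\Gamma(1-\gamma).\qquad\square
$$

Lemma A.3 is needed only for extrapolation. It replaces the more detailed expansion in Proposition 4 of Daouia et al. (2019).

**Lemma A.3.** *Assume $\mathcal R(\gamma)$ and $\mathcal C_2(\gamma,\rho,A)$ with $0<\gamma<1$ and $\rho<0$. Let $H(t)=|A(t)|+1/t$. There is $c_1>0$ such that*

$$
\xi_{1-1/t}(\varepsilon)=c_1t^\gamma\{1+O(H(t))\}\qquad\text{as }t\to\infty.
$$

**Proof.** Put $\ell(t)=\log(t^{-\gamma}U(t))$ for large $t$. Condition $\mathcal C_2$ gives $\ell(2t)-\ell(t)=O(|A(t)|)$, and Potter's bound gives $\sum_{j\ge0}|A(2^jt)|=O(|A(t)|)$. So $\ell(2^jt)$ converges as $j\to\infty$, to a limit within $O(|A(t)|)$ of $\ell(t)$. The limit does not depend on $t$, because $t^{-\gamma}U(t)$ is slowly varying. Hence $U(t)=ct^\gamma\{1+O(|A(t)|)\}$ for some $c>0$.

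Let $Q(s)=F^{-1}(e^{-1/s})$. Since $s\le(1-e^{-1/s})^{-1}\le s+1$, we have $U(s)\le Q(s)\le U(s+1)$ for large $s$. Moreover, $H$ is regularly varying with index $\max\{\rho,-1\}\in[-1,0)$. Consequently there are $C$ and $s_0$ such that, for $r,s\ge s_0$,

$$
|Q(s)-cs^\gamma|\le Cs^\gamma H(s),\qquad H(s)\le2H(r)\max\{1,(r/s)^2\}. \tag{7}
$$

Substituting $u=e^{-v/r}$ in Eq. (2) gives

$$
T_r(F)-c\,\Gamma(1-\gamma)r^\gamma=\int_0^\infty\{Q(r/v)-c(r/v)^\gamma\}e^{-v}dv.
$$

By (7), the range $v\le r/s_0$ contributes at most

$$
2Cr^\gamma H(r)\int_0^\infty v^{-\gamma}(1+v^2)e^{-v}dv
$$

in absolute value. The range $v>r/s_0$ contributes at most $re^{-(r-1)/s_0}\mathbb E|\varepsilon|+cs_0^\gamma e^{-r/s_0}$, as one sees by returning to the variable $u$ in the first term. This is $o(r^\gamma H(r))$, since $H(r)\ge1/r$. Therefore

$$
T_r(F)=c\,\Gamma(1-\gamma)r^\gamma\{1+O(H(r))\}.
$$

It remains to insert $r=r(1-1/t)=(t\log2)\{1+O(1/t)\}$. □

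## Appendix B. Proofs of main results

**Proof of Theorem 3.1.** Let $r=r(\tau_n)$, $h=r/n$ and $a=U(r)$. Then $r\to\infty$ and $kh\to\log2$, so we may assume $r\ge2$ and $h\le1/2$.

*Step 1: linearization.* By convexity,

$$
R_n:=F_n^r-F^r-rF^{r-1}(F_n-F)\ge0.
$$

Since $\mathbb EF_n=F$, Lemmas A.1 and A.2 give

$$
\mathbb E\int_{\mathbb R}|R_n|=\int_{\mathbb R}(\mathbb EF_n^r-F^r)\le2h\int_{\mathbb R}\omega=O(ah).
$$

Define

$$
\varphi_n(y)=\int_{-\infty}^yF(az)^{r-1}dz,\qquad Z_i=\varphi_n(\varepsilon_i/a).
$$

The $Z_i$ are independent and identically distributed, and $0\le\varphi_n(y)\le y_++\mathbb E\varepsilon_-/a$. By Eq. (2),

$$
T_r(F_n)-T_r(F)=r\int_{\mathbb R}F^{r-1}(\overline F_n-\overline F)-\int_{\mathbb R}R_n=ah\sum_{i=1}^n(Z_i-\mathbb EZ_i)+O_{\mathbb P}(ah). \tag{8}
$$

*Step 2: weights and residuals.* With $v_i(s)=(i/n)^s-((i-1)/n)^s$, we have $T_s(F_n)=\sum_iv_i(s)\varepsilon_{i,n}$. The estimator uses instead the weights $w_i=u_i/\sum_{j=1}^nu_j$, where $u_i=h(i/n)^{r-1}$.

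As $t\mapsto rt^{r-1}$ is increasing, $u_{i-1}\le v_i(r)\le u_i$. Hence

$$
0\le u_i-v_i(r)\le u_i-u_{i-1}=hv_i(r-1).
$$

Summing gives $1\le\sum_iu_i\le1+h$, and so

$$
-hv_i(r)\le w_i-v_i(r)\le hv_i(r-1). \tag{9}
$$

Let $B_n=\sum_i\{v_i(r)+v_i(r-1)\}|\varepsilon_{i,n}|$. For $1\le s\le r$,

$$
\sum_iv_i(s)|\varepsilon_{i,n}|=\int_{-\infty}^0F_n^s+\int_0^\infty(1-F_n^s)\le\int_{-\infty}^0F_n+\int_0^\infty\min\{1,r\overline F_n\}.
$$

By Jensen's inequality, the right side has mean at most $\int_{\mathbb R}\omega$. Thus $B_n=O_{\mathbb P}(a)$.

On the event $\delta_n\le1$, whose probability tends to one, the maps $x\mapsto x\pm\delta_n(1+|x|)$ are nondecreasing. The inequalities $|\widehat\varepsilon_i-\varepsilon_i|\le\delta_n(1+|\varepsilon_i|)$ therefore survive sorting:

$$
|\widehat\varepsilon_{i,n}-\varepsilon_{i,n}|\le\delta_n(1+|\varepsilon_{i,n}|).
$$

Together with (9), this yields on the same event

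$$
\big|\widehat\xi^M_{\tau_n}(\varepsilon)-T_r(F_n)\big|\le\sum_iw_i|\widehat\varepsilon_{i,n}-\varepsilon_{i,n}|+\sum_i|w_i-v_i(r)|\,|\varepsilon_{i,n}|\le\delta_n(1+B_n)+hB_n.
$$

Combining this with (8), we obtain

$$
\frac{\widehat\xi^M_{\tau_n}(\varepsilon)-\xi_{\tau_n}(\varepsilon)}a=h\sum_{i=1}^n(Z_i-\mathbb EZ_i)+O_{\mathbb P}(h+\delta_n). \tag{10}
$$

*Step 3: the linear term.* Let $1\le p<1/\gamma$ and choose $\beta\in(p,1/\gamma)$. Tonelli's theorem gives

$$
r\,\mathbb EZ_1^p=p\int_{\mathbb R}\varphi_n(y)^{p-1}F(ay)^{r-1}\,r\overline F(ay)\,dy.
$$

By Lemma A.1, the integrand is at most $2(1+y_+)^{p-1}\omega(ay)$ for large $n$. By Lemma A.2, the negative half-line contributes $o(1)$ and dominated convergence applies on the positive half-line. There $\varphi_n(y)\to\varphi(y):=\int_0^y\Phi$, so

$$
r\,\mathbb EZ_1^p\to\mu_p:=p\int_0^\infty\varphi(y)^{p-1}\Phi(y)\,y^{-1/\gamma}dy<\infty.
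$$

Since $\gamma<1/2$, we can use this for $p=1$, for $p=2$, and for some $p>2$. The first two cases give

$$
\operatorname{Var}\Big(\sqrt h\sum_{i=1}^nZ_i\Big)=r\,\mathbb EZ_1^2-\frac{(r\,\mathbb EZ_1)^2}r\to\mu_2>0.
$$

The third gives Lyapunov's condition:

$$
nh^{p/2}\,\mathbb E|Z_1-\mathbb EZ_1|^p\le2^ph^{p/2-1}\,r\,\mathbb EZ_1^p\to0.
$$

Hence $\sqrt h\sum_i(Z_i-\mathbb EZ_i)\xrightarrow{d}\mathcal N(0,\mu_2)$. By symmetry and the substitutions $y=t^{-\gamma}$, $z=u^{-\gamma}$,

$$
\mu_2=\int_0^\infty\!\!\int_0^\infty\Phi(y)\Phi(z)(y\vee z)^{-1/\gamma}dy\,dz=\gamma^2\int_0^\infty\!\!\int_0^\infty(tu)^{-\gamma-1}e^{-t-u}(t\wedge u)\,dt\,du.
$$

Now multiply (10) by $\sqrt k\,a/\xi_{\tau_n}(\varepsilon)$. We have $kh\to\log2$, $\xi_{\tau_n}(\varepsilon)/a\to\Gamma(1-\gamma)$ and $\sqrt k(h+\delta_n)\xrightarrow{\mathbb P}0$. The limit is therefore centred normal with variance $\mu_2\log2/\Gamma(1-\gamma)^2=V(\gamma)$. □

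**Proof of Theorem 3.2.** By (3), $d_n\to\infty$ and $H(n/k)=O(k^{-1/2})$. By (7), also $H(1/(1-\tau_n'))=O(k^{-1/2})$. Applying Lemma A.3 at both levels gives

$$
\log\frac{\xi_{\tau_n'}(\varepsilon)}{\xi_{\tau_n}(\varepsilon)}=\gamma\log d_n+O(k^{-1/2}).
$$

With probability tending to one, $\bar\xi_{\tau_n}(\varepsilon)>0$ and

$$
\log\frac{\bar\xi^\star_{\tau_n'}(\varepsilon)}{\xi_{\tau_n'}(\varepsilon)}=(\bar\gamma-\gamma)\log d_n+\log\frac{\bar\xi_{\tau_n}(\varepsilon)}{\xi_{\tau_n}(\varepsilon)}+O(k^{-1/2})=(\bar\gamma-\gamma)\log d_n+O_{\mathbb P}(k^{-1/2}).
$$

After multiplication by $\sqrt k/\log d_n$, this converges in distribution to $\Psi$. Since $\sqrt k/\log d_n\to\infty$, the delta method removes the logarithm. □

**Proof of Theorem 3.3.** With all functions evaluated at $\boldsymbol X_i$,

$$
\widehat\varepsilon_i-\varepsilon_i=-\frac\sigma{\bar\sigma}\left\{\frac{\bar m-m}\sigma+\Big(\frac{\bar\sigma}\sigma-1\Big)\varepsilon_i\right\}.
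$$

So $\delta_n\le\eta_n/(1-\eta_n)$ whenever $\eta_n<1$, and (5) gives $\sqrt k\,\delta_n\xrightarrow{\mathbb P}0$. Theorem 3.1 thus applies. Under the additional hypotheses, Theorem 3.2 then applies with $\bar\xi_{\tau_n}=\widehat\xi^M_{\tau_n}$.

Let $\xi$ be the error extremile at level $\tau_n$ or $\tau_n'$, and let $\bar\xi$ be its estimator. In both cases $\xi\to\infty$ by Lemma A.2, and $\bar\xi/\xi\xrightarrow{\mathbb P}1$. With all functions now evaluated at $\boldsymbol x$,

$$
\frac{\bar m+\bar\sigma\bar\xi}{m+\sigma\xi}-1=\frac{\sigma\xi}{m+\sigma\xi}\left\{\Big(\frac{\bar\xi}\xi-1\Big)+\Big(\frac{\bar\sigma}\sigma-1\Big)\frac{\bar\xi}\xi+\frac{\bar m-m}{\sigma\xi}\right\}.
$$

The factor in front tends to one. By (6), the last two terms in braces are $o_{\mathbb P}(k^{-1/2})$. Both normalizing sequences are $O(\sqrt k)$, so Slutsky's theorem gives both assertions. □

## References

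Ahle, T.D., 2022. Sharp and simple bounds for the raw moments of the binomial and Poisson distributions. Statistics & Probability Letters 182, 109306.

Ahmad, A.A., Diop, A., Girard, S., Usseglio-Carleve, A., 2020. Estimation of extreme quantiles from heavy-tailed distributions in a location-dispersion regression model. Electronic Journal of Statistics 14, 4421–4456.

Beare, B.K., Kaji, T., 2026. The integrated quantile process under heavy tails. arXiv:2612.17959.

Bingham, N.H., Goldie, C.M., Teugels, J.L., 1987. Regular Variation. Cambridge University Press.

Boos, D.D., 1979. A differential for L-statistics. The Annals of Statistics 7, 955–959.

Chen, Y., Ma, M., Sun, H., 2023. Statistical inference for extreme extremile in heavy-tailed heteroscedastic regression model. Insurance: Mathematics and Economics 111, 142–162.

Daouia, A., Gijbels, I., Stupfler, G., 2019. Extremiles: a new perspective on asymmetric least squares. Journal of the American Statistical Association 114, 1366–1381.

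Daouia, A., Gijbels, I., Stupfler, G., 2022. Extremile regression. Journal of the American Statistical Association 117, 1579–1586.

de Haan, L., Ferreira, A., 2006. Extreme Value Theory: An Introduction. Springer.

Girard, S., Stupfler, G., Usseglio-Carleve, A., 2021. Extreme conditional expectile estimation in heavy-tailed heteroscedastic regression models. The Annals of Statistics 49, 3358–3382.

Oorschot, J., Segers, J., Zhou, C., 2023. Tail inference using extreme U-statistics. Electronic Journal of Statistics 17. arXiv:2203.08505.

Serfling, R.J., 1980. Approximation Theorems of Mathematical Statistics. Wiley.

Wager, S., 2014. Subsampling extremes: from block maxima to smooth tail estimation. Journal of Multivariate Analysis 130. arXiv:1204.0316.

Wei, Y., Zitikis, R., 2023. Assessing the difference between integrated quantiles and integrated cumulative distribution functions. Insurance: Mathematics and Economics 111. arXiv:2210.16880.

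Weissman, I., 1978. Estimation of parameters and large quantiles based on the k largest observations. Journal of the American Statistical Association 73, 812–815.
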